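# A SHORT PROOF OF CONSISTENCY FOR PREDICTIVE RECURSION ON A FINITE PARAMETER SET

Claude

*Autonomous unpublished manuscript*

SUMMARY. Predictive recursion estimates a mixing distribution in one pass through the data. I give an elementary proof of its consistency for identifiable mixtures over a finite set, with positive sampling densities and a positive initial guess. Convergence holds in probability whenever the weights $w_n$ tend to zero and have divergent sum. It holds almost surely if also $\sum_n e^{-a/w_n}<\infty$ for every $a>0$, which covers all the power weights of Newton (2002). Without identifiability, the same is true of the distance to the set of mixing distributions that give the true mixture. The proof uses no Taylor expansion, martingale convergence theorem or differential equation. Newton's further claim, that a divergent sum of weights guarantees a limit, is false, and I show that it fails even in the almost sure sense.

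*AMS subject classification.* Primary 62G20; secondary 62L20.

*Keywords and phrases.* Mixing distribution, recursive estimation, self consistency, stochastic approximation.

## 1. Mixture Models on a Finite Set

Let $\Phi$ be a finite set, and for each $\phi\in\Phi$ let $p(x|\phi)>0$ be a known density with respect to a measure $\mu$. A probability vector $g$ on $\Phi$ determines the mixture density

$$c(x,g)=\sum_{\phi}p(x|\phi)\,g(\phi). \tag{1}$$

Independent observations $x_1,x_2,\ldots$ are drawn from $c(\cdot,f)$, and the task is to recover $f$. The estimator studied here comes from Smith and Makov (1978) and Newton, Quintana and Zhang (1998).

Newton (2002) developed its sampling theory for $p$ bounded away from zero and infinity. He argued that the estimates converge for every data sequence. He then concluded that a non-random limit solves a self consistency equation, so that the estimator is consistent when the solution is unique. The first step is in error, because it infers strong ergodicity of a Markov chain from weak ergodicity (Ghosh and Tokdar, 2006; Martin and Ghosh, 2008, §3.1).

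Later proofs take one of two routes. Martin and Ghosh (2008) and Martin (2012) study an associated differential equation and invoke a general theorem of Kushner and Yin (2003). Ghosh and Tokdar (2006) and Tokdar, Martin and Ghosh (2009) expand a Kullback–Leibler divergence into martingale, drift and remainder series, and prove that each converges. Martin and Tokdar (2009) and Dixit and Martin (2021) treat such an expansion by the theorem of Robbins and Siegmund (1971). The second route also reaches infinite $\Phi$, which I do not consider, but it needs moment bounds on likelihood ratios. All these proofs assume square summable weights. They therefore omit the weights of order $n^{-1/2}$ that Newton recommends and uses in his examples.

In this paper I replace the expansion by one chain of elementary inequalities. Markov's inequality and the Borel–Cantelli lemma then finish the proof (§3). For an identifiable model and a positive initial guess, this gives consistency in probability under Newton's general conditions on the weights, and almost surely for all of his power weights. His self consistency conclusion follows without identifiability and without assuming a non-random limit. In §4 I treat data from outside the model and show why his claim about the existence of a limit must be given up.

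## 2. Predictive Recursion

Take a strictly positive probability vector $f_0$ and non-random weights $w_n\in[0,1]$. The estimates are

$$f_n(\phi)=(1-w_n)f_{n-1}(\phi)+w_n\frac{p(x_n|\phi)f_{n-1}(\phi)}{c(x_n,f_{n-1})}. \tag{2}$$

Below, $x$ is a generic observation and $E_n$ is expectation given $x_1,\ldots,x_n$. Three observations prepare the proof.

1. *Product form*: With $r_\phi(x,g)=p(x|\phi)/c(x,g)-1$, the recursion reads

$$f_n(\phi)=f_{n-1}(\phi)\{1+w_nr_\phi(x_n,f_{n-1})\}. \tag{3}$$

   Since $r_\phi>-1$, every $f_n$ is strictly positive.

2. *Weights*: The basic assumption is

$$w_n\to0,\qquad \sum_n w_n=\infty. \tag{4}$$

   Newton asks that the sum diverge and that the largest of the numbers $v_{n,i}=w_i\prod_{j=i+1}^n(1-w_j)$, $0\le i\le n$, tend to zero, where $w_0=1$. This implies (4), because $v_{n,n}=w_n$. For almost sure convergence I add

$$\sum_n e^{-a/w_n}<\infty\quad\text{for every }a>0, \tag{5}$$

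   where a zero weight contributes zero. As $e^{-a/w}\le k!\,(w/a)^k$, condition (5) holds if $\sum_n w_n^k<\infty$ for some integer $k\geq 1$. It thus covers all square summable weights and all weights of order $n^{-\alpha}$, $0<\alpha\le1$. It also holds if $w_n\log n\to0$.

3. *Target*: Let $M$ be the set of probability vectors $h$ with $c(\cdot,h)=c(\cdot,f)$ almost everywhere. It is compact, and it equals $\{f\}$ in an identifiable model. Every $h\in M$ solves the self consistency equation

$$h(\phi)=E\,\frac{h(\phi)\,p(x|\phi)}{c(x,h)},\qquad\phi\in\Phi, \tag{6}$$

   since $p(\cdot|\phi)$ integrates to one. Moreover,

$$E\,\frac{c(x,h)}{c(x,g)}-1>0\qquad\text{for }h\in M,\ g\notin M, \tag{7}$$

   because the left side equals $\int\{c(x,f)-c(x,g)\}^2/c(x,g)\,d\mu(x)$. The value $+\infty$ is allowed.

## 3. Sampling Theory

Write $d(g,M)$ for the Euclidean distance from $g$ to $M$. For a strictly positive probability vector $g$ put

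$$V(g)=\min_{h\in M}\ \prod_\phi\left\{\frac{h(\phi)}{g(\phi)}\right\}^{h(\phi)},\qquad V_n=V(f_n),$$

with $0^0=1$. The logarithm of the product is the Kullback–Leibler divergence $K(h,g)$. The inequality $\log u\ge2(1-u^{-1/2})$ gives $K(h,g)\ge\sum_\phi\{\sqrt{h(\phi)}-\sqrt{g(\phi)}\}^2$. Hence $V\ge1$, and $d(g,M)\to0$ as $V(g)\to1$.

LEMMA 1 *For each $\theta>1$ there is a $\delta\in(0,1/2]$ such that, whenever $\lambda\ge1$ and $\lambda w_n\le\delta$,*

$$(V_n/V_{n-1})^\lambda\le1+2\lambda w_n\qquad\text{always}, \tag{8}$$

$$E_{n-1}\{(V_n/V_{n-1})^\lambda\}\le1-\delta\lambda w_n\qquad\text{if }V_{n-1}\ge\theta. \tag{9}$$

No remainder of order $w_n^2$ appears, and the power $\lambda$ may be taken larger as the weights become smaller.

PROOF OF LEMMA 1: Put $g=f_{n-1}$, let $h$ attain the minimum in $V(g)$, and write $r_\phi=r_\phi(x_n,g)$. If $t=\lambda w_n\le\delta\le1/2$, then

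$$\left(\frac{V_n}{V_{n-1}}\right)^{\lambda}
\le\prod_\phi(1+w_nr_\phi)^{-\lambda h(\phi)}
\le\sum_\phi\frac{h(\phi)}{1+tr_\phi}
\le1-t\sum_\phi\frac{h(\phi)\,r_\phi}{1+\delta r_\phi}. \tag{10}$$

The first step uses (3), with the same $h$ as a candidate in $V(f_n)$. The second is Bernoulli's inequality, $(1+w_nr)^\lambda\ge1+tr>0$, followed by the inequality between geometric and arithmetic means. The third holds because $1/(1+tr)=1-tr/(1+tr)$ and $r/(1+tr)$ is nonincreasing in $t$.

The last sum in (10) lies between $-2$ and $1/\delta$, which proves (8).

To choose $\delta$, consider the mean of that sum for arbitrary probability vectors $h$ and $g$:

$$H_\delta(h,g)=E\sum_\phi\frac{h(\phi)\,r_\phi(x,g)}{1+\delta r_\phi(x,g)}.$$

By bounded convergence, $H_\delta$ is continuous. By monotone convergence, it increases to the left side of (7) as $\delta\downarrow0$.

Let $G$ be the closure of $\{g:V(g)\ge\theta\}$. It is disjoint from $M$, since $V(g)\le e^{K(h,g)}\to1$ as $g\to h\in M$. By (7), the open sets $\{H_\delta>\delta\}$ cover the compact set $M\times G$. They grow as $\delta\downarrow0$, so one of them contains $M\times G$. With that $\delta$, taking expectations in (10) gives (9). □

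THEOREM 1 *Let $\Phi$ be finite, let $p$ and $f_0$ be strictly positive, and let the weights satisfy (4). Then*

*(a) $d(f_n,M)\to0$ in probability;*

*(b) $d(f_n,M)\to0$ almost surely if (5) also holds.*

*In an identifiable model, $f_n\to f$ in the corresponding sense.*

The two parts are separate consequences of the lemma. The first keeps $\lambda$ fixed, and the second takes it as large as the weights permit.

PROOF OF THEOREM 1: It suffices to show that $V_n\to1$. Fix $\theta>1$ and take $\delta$ from Lemma 1.

(a) Fix $\lambda\ge1$, put $Z_n=(V_n/\theta)^\lambda$, and choose $m$ so that $\lambda w_n\le\delta$ for $n>m$. Use (9) if $Z_{n-1}\ge1$ and (8) otherwise. In both cases

$$E_{n-1}Z_n\le(1-\delta\lambda w_n)Z_{n-1}+3\lambda w_n,\qquad n>m.$$

Therefore $E_mZ_n-3/\delta\le Z_m\prod_{i=m+1}^n(1-\delta\lambda w_i)$, and the right side tends to zero. Apply Markov's inequality conditionally, and then bounded convergence, to obtain

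$$\limsup_n\Pr(V_n>\theta^2)\le3\theta^{-\lambda}/\delta.$$

Now let $\lambda\to\infty$. Since $\theta>1$ was arbitrary, (a) follows.

(b) Put $\eta=\log\theta$ and $\rho=e^{-\delta\eta/2}<1$. From some time on, $w_i\le\min(\delta,\eta)$. Cut these times into consecutive blocks, closing each as soon as its total weight reaches $\eta$. Each total is at most $2\eta$. So by (8) with $\lambda=1$, $V_i$ grows by at most the factor $e^{4\eta}=\theta^4$ over any part of a block.

Call a block $(m,n]$ *bad* if $V_m,\ldots,V_{n-1}\ge\theta$ and $V_n\ge\rho V_m$. Let $w^*$ be its largest weight and take $\lambda=\delta/w^*\ge1$. Markov's inequality and repeated use of (9) give

$$\Pr(\text{bad})\le\rho^{-\lambda}\,E\prod_{i=m+1}^n\left\{\left(\frac{V_i}{V_{i-1}}\right)^{\lambda}1_{\{V_{i-1}\ge\theta\}}\right\}
\le\rho^{-\lambda}e^{-\delta\lambda\eta}=\exp\left(-\frac{\delta^2\eta}{2w^*}\right).$$

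By (5) these bounds are summable over blocks, so almost surely only finitely many blocks are bad.

A block that is not bad has $V_n\le\max(\theta^5,\rho V_m)$. The values at the ends of blocks are thus eventually at most $\theta^5$, and $\limsup_iV_i\le\theta^9$. Let $\theta\downarrow1$ along a sequence. □

Newton's conclusions now follow under his own conditions on the weights. By (a), $d(f_n,M)\to0$ almost surely along a subsequence. Hence, apart from a null set, any limit of the sequence $f_n$, random or not, lies in $M$ and solves (6). If (6) has only one solution, then $M=\{f\}$ and the limit is $f$. The weaker hypothesis $M=\{f\}$ is the useful one, since every point mass also solves (6).

## 4. Extensions and Examples

Nothing in this section is needed for Theorem 1.

### 4.1. Other Populations and the NPMLE

Newton also runs the recursion on draws from the empirical distribution of a fixed sample, in order to approximate the nonparametric maximum likelihood estimator (NPMLE). Such draws need not follow any mixture (1), but the proof still applies.

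THEOREM 2 *Keep the assumptions of Theorem 1, but let the $x_i$ be independent with an arbitrary common distribution. Let $M$ be the set of probability vectors maximizing $l(g)=E\log\{c(x,g)/c(x,f_0)\}$. Then (a) and (b) hold, and every member of $M$ solves (6).*

For square summable weights, compare Martin and Tokdar (2009) and Martin (2012).

PROOF OF THEOREM 2: The integrand is continuous in $g$ and at most $-\log\min_\phi f_0(\phi)$. By Fatou's lemma $l$ is upper semicontinuous. As $l(f_0)=0$, the maximum is finite and $M$ is nonempty and compact. For $h\in M$ and $g\notin M$, the inequality $u-1\ge\log u$ shows that the left side of (7) is at least $l(h)-l(g)>0$. The proofs of Lemma 1 and of (a) and (b) used nothing else about $M$.

Moving $h\in M$ toward the point mass at $\phi$ cannot increase $l$. Thus $E[t^{-1}\log\{1+tr_\phi(x,h)\}]\le0$ for $0<t\le1/2$. The integrand is at least $-2$, so Fatou's lemma gives $Er_\phi(x,h)\le0$ as $t\downarrow0$. Since $\sum_\phi h(\phi)r_\phi(x,h)=0$, each $h(\phi)Er_\phi(x,h)$ vanishes, which is (6). □

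For an empirical population, $M$ is the set of NPMLEs supported on $\Phi$. Theorem 2 also handles an initial guess with zeros: replace $\Phi$ by the support of $f_0$. Limits therefore solve (6) almost surely in that case too.

### 4.2. Slowly Decreasing Weights

Let $\phi$ and $x$ take values in $\{0,1\}$, with $p(x|\phi)=2/3$ if $x=\phi$ and $1/3$ otherwise. Let $f$ and $f_0$ be uniform. This model is identifiable and meets Newton's boundedness condition.

PROPOSITION 1 *In this model, if the weights are nonincreasing and satisfy (4) but not (5), then almost surely $f_n$ has no limit.*

An example is $w_n=1/\log(n+2)$. Among nonincreasing weights, then, condition (5) in Theorem 1(b) cannot be weakened.

PROOF OF PROPOSITION 1: Choose $a>0$ with $\sum_ne^{-a/w_n}=\infty$ and put $\eta=a/4$. As before, cut all late times into blocks of total weight between $\eta$ and $2\eta$. Let $u_k$ be the last weight in block $k$. That block contains at most $2\eta/u_k$ observations, each a fair coin toss. They all equal 1 with probability at least $q_k=e^{-a/(2u_k)}$.

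For $n$ in block $k+1$, the bound $e^{-y}\le1/y$ gives $e^{-a/w_n}\le(2w_n/a)q_k$. These terms sum to at most $q_k$ over that block, so $\sum_kq_k=\infty$. By independence, almost surely infinitely many blocks consist entirely of ones.

When $x_n=1$, one has $r_0\le0$ and $r_1-r_0\ge1/2$. By (3), the odds $f_n(1)/f_n(0)$ are then at least $1+w_n/2$ times their previous value. A block of ones multiplies the odds by at least $1+\eta/2$, so they cannot converge to 1. But by Theorem 1(a), $f$ is almost surely the only possible limit. □

### 4.3. Unidentifiable Models

Return to data from $c(\cdot,f)$. When $M$ has more than one point, one may ask whether $f_n$ settles at one of them.

PROPOSITION 2 *Consider models as in Theorem 1 with $p$ bounded away from zero and infinity.*

*(a) If (4) holds and $\sum_nw_n^2<\infty$, then $f_n$ converges almost surely to a possibly random point of $M$.*

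*(b) For some such model, and some weights satisfying (4) and (5), almost surely $f_n$ has no limit.*

Thus the distance to $M$ in Theorem 1(b) cannot in general be replaced by the distance to a limit point.

PROOF OF PROPOSITION 2: (a) Almost surely, all cluster points of $f_n$ lie in $M$ and each $c(x_n,\cdot)$ is constant on $M$. The second assertion needs checking only on a finite set whose affine hull contains $M$.

For cluster points $h,h'$, put $D_n=K(h,f_n)-K(h',f_n)$. By (3) its increments are $O(w_n^2)$, because the linear term is a multiple of $c(x_n,h)-c(x_n,h')=0$. So $D_n$ converges. Subsequences tending to $h$ and to $h'$ show that the limit is at most zero and at least zero, respectively. Along the first subsequence, therefore, $K(h',f_n)\to0$, and $h=h'$.

(b) Let $\phi$ and $x$ range over $\{1,2,3,4\}$, let $f$ and $f_0$ be uniform, and let the four sampling distributions be

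$$(3,1,2,2)/8,\quad(1,3,2,2)/8,\quad(2,2,3,1)/8,\quad(2,2,1,3)/8.$$

Then $M=\{h:h(1)=h(2),\ h(3)=h(4)\}$. Put $T_n=\log[f_n(1)f_n(2)/\{f_n(3)f_n(4)\}]$. From (3),

$$T_n-T_{n-1}=s_n\log\left[1-\frac{w_n^2}{\{8(1-w_n)c_n+2w_n\}^2}\right].$$

Here $c_n=c(x_n,f_{n-1})\in[1/8,3/8]$, and $s_n$ is $1$ if $x_n\le2$ and $-1$ otherwise. The $s_n$ are independent fair signs. The logarithm is $O(w_n^2)$ and is Lipschitz in $c_n$, uniformly in $w_n$.

Build the weights in stages $k=1,2,\ldots$. Stage $k$ uses $1/j$ for $2^k<j\le N_k$, followed by the single weight $k^{-1/4}$ at a time $n_k$. Choose $N_k$ so large that the harmonic weights of the stage total at least 1 and

$$\Pr\{d(f_{n_k-1},M)>2^{-k}\}\le2^{-k}.$$

This is possible by Theorem 1(a), applied with the harmonic weights continued indefinitely. The resulting sequence satisfies (4), and also (5) because $\sum_nw_n^5<\infty$.

The harmonic steps of stage $k$ change $T_n$ by $O(2^{-k})$ in total absolute value. By the Borel–Cantelli lemma, $c_{n_k}=1/4+O(2^{-k})$ almost surely. So $T_n$ differs by a convergent sequence from

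$$\sum_{k:\,n_k\le n}s_{n_k}\log(1-k^{-1/2}/4).$$

These summands are independent, symmetric and uniformly bounded, and their variances have infinite sum. By the central limit theorem and the zero-one law, $\limsup T_n=\infty$ and $\liminf T_n=-\infty$ almost surely.

A limit $h$ of $f_n$ would almost surely lie in $M$, where $h(1)+h(3)=1/2$. It would force $T_n\to2\log\{h(1)/h(3)\}$ in $[-\infty,\infty]$, a contradiction. □

One case is left undecided. For an unidentifiable model and weights of order $n^{-\alpha}$ with $0<\alpha\le1/2$, Theorem 1 shows that almost surely every cluster point lies in $M$ and solves (6). I have not determined whether there is only one cluster point.

*Acknowledgements.* Several ingredients are borrowed. The use of $K(f,f_n)$ and of the positivity in (7) is due to Ghosh and Tokdar (2006), Martin and Ghosh (2008), and Tokdar, Martin and Ghosh (2009), which are the closest earlier works. Bounding exponential moments of a process with negative drift above a level follows Hajek (1982). Blocks of fixed total weight and condition (5) are standard in stochastic approximation (Benaïm, 1999; Kushner and Yin, 2003), and Newton (2002) already mentions the rate $1/\log n$ for related algorithms. The covering step in Lemma 1 is the argument of Dini's theorem, and the comparison of two cluster points follows Opial (1967). I have not seen the chain (10) used for this recursion before.
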